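\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\amax}{a_{\max}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\conp}{\mathsf{coNP}}
\newcommand{\sigmatwo}{\Sigma_2^{\mathsf p}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\title{Pure Nash Equilibria Always Exist\\ in the Team Power Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the team power game of Bredereck, Chen, Niedermeier, Obraztsova, and Talmon, teams tell a scheduling poll how many members they will send at each time slot. The slots with the largest total win, and a team's pay-off is its smallest share of the attendees over the winning slots. Bredereck et al.\ proved that a pure Nash equilibrium exists if all availabilities are at most three, and left larger availabilities open. We prove that one exists for arbitrary availabilities, and we compute it with linearly many arithmetic operations.

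We also study equilibria that resist coalitions of up to $t$ teams. Deciding whether one exists is strongly NP-complete for every fixed $t\ge2$, and takes polynomial time if both $t$ and the maximum availability are fixed. If $t$ is part of the input, the problem is $\sigmatwo$-complete even for $0/1$ availabilities. Finally, for binary-encoded numbers it is NP-complete to decide whether a given coalition can improve. This refutes a conjecture of Bredereck et al.\ unless $\p=\np$.
\end{abstract}

\section{Introduction}

Several teams use a poll to fix the date of a meeting. Each team announces, for each proposed date, how many of its members will come, and the date with the highest attendance is chosen. A team may announce fewer members than it has available, but it must then send the announced number. Since votes will be taken at the meeting, what matters to a team is its \emph{share} of the attendees.

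As an illustration, let three teams have the following availabilities:
\[
\begin{array}{c|ccc}
 & \text{Mon} & \text{Tue} & \text{Wed}\\ \hline
\text{team }1 & 4&1&3\\
\text{team }2 & 0&4&0\\
\text{team }3 & 2&2&0
\end{array}
\]
If all teams are truthful, then Tuesday wins with seven attendees, and the shares are $1/7$, $4/7$, and $2/7$. Team~3 does better by withdrawing from Tuesday: Monday then wins and its share rises to $1/3$. Such a profitable change, made by one team or by a coalition, is called an \emph{improvement step}. Announcements that leave no improvement step to any coalition of at most $t$ teams form a \emph{$t$-strong Nash equilibrium}. For $t=1$ this is an ordinary pure Nash equilibrium.

This \emph{team power game} was introduced by Bredereck et al.~\cite{BCNOT}. They showed that a $1$-strong Nash equilibrium exists whenever the largest availability $\amax$ is at most three. Their proof distinguishes cases by the values in the matrix, and already the case $\amax=4$ remained open. We address three questions left by their work: (1) how hard it is to find an improvement step for a given coalition, (2) whether a $1$-strong Nash equilibrium always exists, and (3) how hard it is to decide whether a $t$-strong Nash equilibrium exists for $t\ge2$.

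\begin{table}[t]
\caption{Earlier and new results. Here $t$ bounds the coalition size and $\amax$ is the largest true availability.}
\label{tab:results}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Bredereck et al.~\cite{BCNOT} & This paper\\ \midrule
\multicolumn{3}{@{}l}{(1) Improvement step for a given coalition}\\
\quad binary encoding & conjectured in $\p$ & $\np$-complete (Thm.~\ref{thm:step})\\[1ex]
\multicolumn{3}{@{}l}{(2) Existence of a $1$-strong Nash equilibrium}\\
\quad $\amax\ge4$ & open & always exists (Thm.~\ref{thm:main})\\[1ex]
\multicolumn{3}{@{}l}{(3) Deciding the existence of a $t$-strong Nash equilibrium}\\
\quad fixed $t\ge2$ & open & strongly $\np$-complete (Thm.~\ref{thm:np})\\
\quad fixed $t$ and $\amax$ & open for $t=\amax=2$ & in $\p$ (Thm.~\ref{thm:poly})\\
\quad $t$ in the input & $\conp$-hard & $\sigmatwo$-complete (Thm.~\ref{thm:sigma})\\
\bottomrule
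\end{tabular}
\end{table}

\myparagraph{Main Contributions}
Our main result, Theorem~\ref{thm:main}, removes the bound on $\amax$: every input has a $1$-strong Nash equilibrium. The proof uses announcements at a losing slot to stop teams from moving the meeting. As a consequence, we determine all bounds on $t$ and $\amax$ that guarantee an equilibrium (Corollary~\ref{cor:dichotomy}). Our answers to questions (1) and~(3) are listed in Table~\ref{tab:results}. As in~\cite{BCNOT}, ties between slots are broken adversarially throughout.

\myparagraph{Related Work}
The closest work is~\cite{BCNOT}, and we know of no later progress on its open problems. From it we take the reduction of improvement steps to a single slot, the ``safe slots'' that form the easy case of Theorem~\ref{thm:main}, a three-team example that becomes a gadget in Theorem~\ref{thm:np}, and the idea of expressing covering constraints by slots padded with dummy teams. Strategic behavior of individuals in Doodle polls was studied empirically by Zou, Meir, and Parkes~\cite{ZMP} and as a game by Obraztsova et al.~\cite{OPRE}.

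Hardness results for strong equilibria are known for other games. Gottlob, Greco, and Scarcello~\cite{GGS} proved $\sigmatwo$-completeness for succinctly represented games, and Rahn and Sch\"afer~\cite{RS} proved $\np$-completeness for coalitions of constant size in graph coordination games. Theorem~\ref{thm:step} uses Chinese remaindering in the manner of Lagarias~\cite{Lag}. It is related to the hardness results of Eisenbrand and Rothvo\ss~\cite{ER} for Diophantine approximation with one-sided rounding.

\section{Preliminaries}

We recall the model of~\cite{BCNOT} and fix notation. We write $[n]=\{1,\dots,n\}$.

\myparagraph{Rules of the Game}
An \emph{input} is a matrix $A=(a_i^j)$ of nonnegative integers, where $a_i^j$ is the true availability of team $i\in[n]$ at slot $j\in[m]$. Its largest entry is $\amax$. A \emph{profile} is an integer matrix $B=(b_i^j)$ of declared availabilities with $0\le b_i^j\le a_i^j$. Team $i$ is \emph{available} at $j$ if $a_i^j>0$, and \emph{truthful} at $j$ if $b_i^j=a_i^j$. A slot is \emph{truthful} if all teams are truthful at it.

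The \emph{total} of slot $j$ is $s_j=\sum_i b_i^j$, and the slot is \emph{empty} if $s_j=0$. The \emph{winners} are the slots of maximum total. The \emph{pay-off} of team $i$ is
\[
p_i=\min\{\,b_i^j/s_j : j\text{ is a winner}\,\},
\]
where $0/0$ is read as $0$.

\myparagraph{Computational Problems Related to the Game}
A \emph{coalition} is a nonempty set of teams. An \emph{improvement step} for it is a change of its members' rows of $B$ that strictly raises the pay-off of every member. A profile is a \emph{$t$-strong Nash equilibrium} if no coalition of size at most $t$ has an improvement step. We consider two decision problems:
\begin{enumerate}
\item Given $A$, $B$, and a coalition $C$, does $C$ have an improvement step?
\item Given $A$ and $t$, is there a $t$-strong Nash equilibrium?
\end{enumerate}
Numbers are encoded in binary. A problem is \emph{strongly} $\np$-hard if it remains $\np$-hard under unary encoding.

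\myparagraph{Illustrating Example}
For the input from the introduction, consider
\[
B=\begin{pmatrix}2&1&0\\0&4&0\\2&2&0\end{pmatrix}.
\]
Tuesday is truthful and wins. Team~1 cannot lower its total below six or raise any other total above six. Team~3 cannot lower it below five or raise any other total above four. Team~2 is available on no other day. Hence $B$ is a $1$-strong Nash equilibrium. It is not $2$-strong, because teams 1 and~3 together can move the meeting to Monday and obtain $2/3$ and $1/3$.

\section{Improvement Steps}

For a profile $B$ and a set $C$ of teams, define the \emph{residual} of $C$ at slot $j$ and the \emph{barrier} of $C$ by
\[
\res_j(C)=\sum_{i\notin C}b_i^j,\qquad \theta(C)=\max_{j\in[m]}\res_j(C).
\]
The following criterion is an explicit form of \cite[Lemma~1]{BCNOT}.

\begin{lemma}\label{lem:step}
A coalition $C$ has an improvement step if and only if there are a slot $k$ and integers $1\le x_i\le a_i^k$ for $i\in C$ such that $W=\res_k(C)+\sum_{i\in C}x_i$ satisfies
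\[
W>\theta(C)\qquad\text{and}\qquad x_i/W>p_i\quad\text{for all }i\in C.
\]
\end{lemma}

We call such a vector $x$ a \emph{step to $k$}, and $W$ always denotes its total. Part~(b) of the next lemma is a version of \cite[Observation~1]{BCNOT}.

\begin{lemma}\label{lem:truth}
\textup{(a)} If slot $k$ is truthful and is the unique winner, then no coalition has a step to~$k$.

\textup{(b)} In a $1$-strong Nash equilibrium, every winner at which at least two teams are available is truthful.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

Bredereck et al.\ find an improvement step for a given coalition in polynomial time when the numbers are unary. They conjecture that this is also possible when the numbers are binary \cite[Theorem~1 and Table~1]{BCNOT}. Unless $\p=\np$, it is not.

\begin{theorem}\label{thm:step}
For binary-encoded numbers, deciding whether a given coalition has an improvement step is $\np$-complete. This holds even with two slots and only one team outside the coalition.
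\end{theorem}

\begin{proof}
A step is a certificate, so the problem is in $\np$. We reduce from the $\np$-complete problem \textsc{Vertex Cover}~\cite{GJ}: given a simple graph on the vertex set $[\nu]$ and an integer $1\le k<\nu$, is there a set of at most $k$ vertices that meets every edge? The cover will be encoded in the residues of the total~$W$.

\myparagraph{Numbers}
Put
\begin{gather*}
Q=2\nu(\nu+1)\,\nu!,\qquad q_v=Q+v\cdot\nu!+1\quad(v\in[\nu]),\\
P=\prod_v q_v,\qquad U=2\nu P,\qquad S=2QU,\qquad \delta=\nu(2k+1)/S.
\end{gather*}
These numbers have polynomially many bits. Let $\mathcal H$ be the list consisting of all edges and of $\nu-\deg(v)\ge1$ copies of each singleton $\{v\}$. Thus every vertex lies in exactly $\nu$ members of $\mathcal H$. Put $\lambda_H=\sum_{v\in H}1/q_v$ and $\Lambda=\sum_{H\in\mathcal H}\lambda_H$. Both $\Lambda$ and $\delta U$ are less than $\nu^2/Q<1/2$.

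\myparagraph{Teams and true availabilities}
The coalition consists of a team $0$ and one team for each $H\in\mathcal H$. Define
\[
p_0=1-\Lambda-\delta,\qquad
p_H=\begin{cases}\lambda_H&\text{if $H$ is an edge,}\\ \lambda_H-1/S&\text{if $H$ is a singleton.}\end{cases}
\]
These are positive integer multiples of $1/S$. At slot~1, each coalition member $i$ has availability $Sp_i$. One further team brings the sum of this column to $S$. Its availability is $\nu(2k+1)$ plus the number of singletons in $\mathcal H$, which is at most $3\nu^2$ in all. At slot~2, each team $H$ has availability $U$, team~$0$ has the integer availability $(1-\Lambda)U-1$, and the further team has availability~$0$.

\myparagraph{Declared availabilities}
Slot~1 is truthful and slot~2 is empty. The numbers $p_i$ above are therefore the pay-offs.

Appendix~\ref{app:step} shows that the coalition has an improvement step if and only if the graph has a vertex cover of size at most~$k$.
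\end{proof}

\section{Nash Equilibria}

We turn to our main result.

\begin{theorem}\label{thm:main}
Every input of the team power game has a $1$-strong Nash equilibrium. One can be computed with $O(nm)$ arithmetic operations.
\end{theorem}

\begin{proof}
The claim is trivial for $A=0$, so let $M=\amax\ge1$. Renumber teams and slots so that $a_1^1=M$, and put
\[
y_j=\sum_{i\ne1}a_i^j,\qquad Y=\max_j y_j,\qquad r=y_1.
\]
In each of four cases we construct a profile with a unique winner, which is truthful. By Lemmas \ref{lem:step} and~\ref{lem:truth}(a), it then suffices to exclude steps of single teams to the other slots.

Write $\theta_i=\theta(\{i\})$, and call $\res_k(\{i\})+a_i^k$ the \emph{reach} of team $i$ at slot~$k$. A step of $i$ to $k$ requires the reach to exceed $\theta_i$, and it yields a share of at most $a_i^k$ divided by the reach. In particular,
\begin{equation}\label{eq:empty}
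\text{a team with $\theta_i\ge M$ has no step to an empty slot.}
\end{equation}
All declarations not specified below are zero.

\myparagraph{Case 1: $r=0$ or $r\ge M$}
Here slot~1 is safe in the sense of~\cite{BCNOT}. Make it truthful. Every team $i\ne1$ has $\theta_i\ge M$. Team~1 has pay-off $1$ if $r=0$, and $\theta_1\ge M$ if $r\ge M$. By~\eqref{eq:empty}, no team has a step.

\medskip
From now on, assume $0<r<M$.

\myparagraph{Case 2: $Y<M$}
Call slot $j$ \emph{heavy} if $a_1^j>Y$; for instance, slot~1 is heavy. Choose a heavy slot $h$ that maximizes $a_1^h/(a_1^h+y_h)$, and choose a slot $g$ with $y_g=Y$. Team~1 is truthful at~$h$. The other teams are truthful at $g$ and at all heavy slots. Then $h$ is the unique winner, being the only slot whose total exceeds~$Y$.

A team $i\ne1$ has $\theta_i\ge a_1^h>Y$, while its reach at any slot $k\ne h$ is at most $y_k\le Y$. So it has no step.

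Team~1 has $p_1>1/2$ and $\theta_1=Y$. By the choice of $h$, no heavy slot offers it a larger share. If $g$ is not heavy, then $g$ offers it a share of at most $1/2$. Every remaining slot is empty and not heavy, so the reach of team~1 there is at most~$Y$.

\medskip
In the last two cases $Y\ge M>y_1$, so we may renumber the slots other than slot~1 to have $y_2=Y$. One of the slots 1 and~2 will win, and the other will have total exactly~$M$.

\myparagraph{Case 3: $Y\ge M+r$}
Make slot~2 truthful. Its total is $S=a_1^2+Y>M$. Let
\[
L=\{\,i\ne1 : S-a_i^2\ge M\,\}.
\]
At slot~1, the teams in $L$ are truthful and team~1 declares $M-\sum_{i\in L}a_i^1$, which lies between $M-r>0$ and~$M$. Slot~1 has total $M$, so slot~2 is the unique winner. By~\eqref{eq:empty}, it suffices to show that every team has barrier at least $M$ and no step to slot~1.
\begin{itemize}
\item Team~1 has $\theta_1\ge Y\ge M+r$, and its reach at slot~1 is at most $M+r$.
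\item A team $i\in L$ has $\theta_i\ge S-a_i^2\ge M$. It is truthful at slot~1, so its reach there is~$M$.
\item Any other team $i$ declares zero at slot~1, so $\theta_i\ge M$. Since $i\notin L$, we have $a_i^2>S-M\ge r\ge a_i^1$. Hence
\[
p_i=\frac{a_i^2}{S}>\frac{a_i^2}{M+a_i^2}>\frac{a_i^1}{M+a_i^1},
\]
and the last fraction is the largest share that $i$ can get at slot~1.
\end{itemize}

\myparagraph{Case 4: $M\le Y<M+r$}
For $i\ne1$, put $c_i=\min\{a_i^2,\;r-a_i^1\}\ge0$. We claim that
\begin{equation}\label{eq:caps}
\sum_{i\ne1}c_i\ge Y-M.
\end{equation}
If two distinct teams $i,i'\neq1$ have $c_i<a_i^2$ and $c_{i'}<a_{i'}^2$, then
\[
c_i+c_{i'}=2r-a_i^1-a_{i'}^1\ge r>Y-M.
\]
Otherwise $c_i=a_i^2$ holds with at most one exception. The numbers $a_i^2$ with $i\ne1$ sum to $Y$ and each is at most $M$, so \eqref{eq:caps} follows again.

By~\eqref{eq:caps}, we can greedily choose integers $0\le e_i\le c_i$ with $\sum_{i\ne1}e_i=Y-M$. Make slot~1 truthful, and let each team $i\ne1$ declare $a_i^2-e_i$ at slot~2. The two totals are $M+r$ and $M$, so slot~1 is the unique winner. By~\eqref{eq:empty}, it suffices to show that every team has barrier at least $M$ and no step to slot~2.
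\begin{itemize}
\item Team~1 declares zero at slot~2, so $\theta_1\ge M$. Its share there would be at most $a_1^2/(M+a_1^2)\le1/2<M/(M+r)=p_1$.
\item A team $i\ne1$ has $\theta_i\ge M+r-a_i^1\ge M+e_i$, and $M+e_i$ is its reach at slot~2.
\end{itemize}

The four cases are exhaustive, and each construction needs a constant number of passes over the matrix.
\end{proof}

Theorem~\ref{thm:main} does not extend to coalitions. Bredereck et al.\ show that the input with rows $(2,0)$, $(2,2)$, $(0,2)$ has no $2$-strong Nash equilibrium \cite[Example~1]{BCNOT}, whereas every input with $\amax=1$ has one \cite[Proposition~1]{BCNOT}. For coalitions of three teams, even $\amax=1$ does not suffice.

\begin{example}\label{ex:three}
Let teams $1,\dots,4$ have the row $(1,1)$ and let team~5 have the row $(1,0)$. Suppose that $B$ is a $3$-strong Nash equilibrium. By Lemma~\ref{lem:truth}(b), its winners are truthful, so there is only one winner.

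If slot~1 wins, then $C=\{1,2,3\}$ has barrier~$2$. Declaring $1$ each at slot~2 gives $W\in\{3,4\}$, which raises the pay-offs from $1/5$ to at least $1/4$.

If slot~2 wins, then at most three teams declare $1$ at slot~1. Let $C$ be a set of three teams that contains them. Its barrier is at most~$2$, and declaring $1$ each at slot~1 gives $W=3$. This raises the pay-offs from at most $1/4$ to $1/3$. Both cases contradict the choice of~$B$.
\end{example}

Theorem~\ref{thm:main}, Example~\ref{ex:three}, and the two results just quoted give the following.

\begin{corollary}\label{cor:dichotomy}
Let $t$ and $a$ be positive integers. Every input with $\amax\le a$ has a $t$-strong Nash equilibrium if and only if $t=1$ or $(t,a)=(2,1)$.
\end{corollary}

Next we ask how hard it is to recognize the inputs that have an equilibrium. Pairs of teams already make this difficult.

\begin{theorem}\label{thm:np}
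For every fixed $t\ge2$, deciding whether a $t$-strong Nash equilibrium exists is strongly $\np$-complete. The problem is also strongly $\np$-hard for $t=n$.
\end{theorem}

\begin{proof}
Let $t$ be fixed. Given a profile, a coalition of size at most $t$, and a slot, the conditions of Lemma~\ref{lem:step} form an integer linear program with at most $t$ variables. Integer programs with a fixed number of variables can be solved in polynomial time~\cite{Len}. Hence equilibria can be verified in polynomial time, and the problem is in~$\np$.

For hardness we use the strongly $\np$-complete problem \textsc{Bin Packing}~\cite{GJ}: can items of positive integer weights $w_1,\dots,w_\nu$ be packed into $\kappa\le\nu$ bins of capacity $K\ge1$? Put $\Omega=\sum_iw_i$ and $Z=\nu\Omega$. We may assume $K<\Omega$, so that $2\le\Omega\le Z$ and $K<Z$.

The teams are $d_1,d_2,g,f$ and one team for each item. The slots are $\alpha,\sigma_1,\sigma_2$, a slot $\tau_i$ for each item, and a slot $\beta_\ell$ for each bin. The true availabilities are as follows, where item $i$ is not available at $\tau_{i'}$ for $i'\ne i$:
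\[
\begin{array}{c|ccccc}
 &\alpha&\sigma_1&\sigma_2&\tau_i&\beta_\ell\\ \hline
d_1&Z&Z&0&0&0\\
d_2&Z&0&Z&0&0\\
g&0&4Z&4Z&1&0\\
f&0&0&0&0&4Z-1+K-\Omega\\
\text{item }i&2\Omega&0&0&4Z-2&w_i\\ \hline
\text{sum}&4Z&5Z&5Z&4Z-1&4Z-1+K
\end{array}
\]
The slots $\sigma_1$ and $\sigma_2$ force $\alpha$ to win. The pair $\{g,i\}$ then has a step to $\tau_i$ unless some bin slot has total $4Z-1$ without item~$i$. Appendix~\ref{app:np} shows that a packing yields an $n$-strong Nash equilibrium, and that a $2$-strong Nash equilibrium yields a packing. This proves hardness for all $t\ge2$ at once.
\end{proof}

This reduction uses unbounded availabilities, which cannot be avoided unless $\p=\np$.

\begin{theorem}\label{thm:poly}
For fixed $t$ and fixed $\amax$, one can decide in polynomial time whether a $t$-strong Nash equilibrium exists, and find one if it does.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. When $t$ is part of the input, small availabilities no longer help. Our last theorem strengthens the $\conp$-hardness result of \cite[Theorem~5]{BCNOT}.

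\begin{theorem}\label{thm:sigma}
Given $A$ and $t$, deciding whether a $t$-strong Nash equilibrium exists is $\sigmatwo$-complete, even if $\amax=1$.
\end{theorem}

\begin{proof}
The problem asks whether there exists a profile such that every deviation of at most $t$ teams fails, so it is in $\sigmatwo$. The following problem is $\sigmatwo$-complete~\cite{Sto,Wra}: given a 3-CNF formula on disjoint variable sets $X$ and $Y$, is there an assignment to $X$ that has no satisfying extension to~$Y$? By adding unused variables, we may assume that $N=|X|+|Y|\ge7$ and that some $x^*\in X$ occurs in no clause. Set $t=N+4$.

\myparagraph{Teams}
Let $U$ consist of one team for each of the $2N$ literals and of two teams $z,z'$. Then
\begin{equation}\label{eq:size}
t+5\le|U|\le2t-2.
\end{equation}
There is also a team $o$, and there are dummy teams as described next.

\myparagraph{Time slots and true availabilities}
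Let $\mathcal F$ be the following list of subsets of~$U$:
\begin{itemize}
\item $\{x,\bar x\}$ for each $x\in X$;
\item two copies of $\{z,z'\}$;
\item $\{y,\bar y,z\}$ for each $y\in Y$;
\item $c\cup\{z\}$ for each clause $c$, viewed as a set of literals.
\end{itemize}
Each $F\in\mathcal F$ has a \emph{small slot}. Exactly $t$ teams are available at it: those of $F$, and $t-|F|$ dummy teams that are available nowhere else. There are also two \emph{large slots} $\beta$ and $\beta^+$, whose sets of available teams are $U$ and $U\cup\{o\}$, respectively. All positive availabilities equal~$1$.

Appendix~\ref{app:sigma} shows that a $t$-strong Nash equilibrium exists if and only if some assignment to $X$ has no satisfying extension.
\end{proof}

\section{Conclusion}

The team power game always has a profile that is stable against single teams, while stability against pairs is already $\np$-hard to decide. Several questions remain open.

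\smallskip\noindent\textbf{Tie-breaking rules:}
The proof of Theorem~\ref{thm:main} relies on a team having to exceed its barrier strictly. It does not settle existence under lexicographic or random tie-breaking.

\smallskip\noindent\textbf{Coalitions of every size:}
For $t=n$, the existence problem is $\np$-hard and lies in $\sigmatwo$. We have not determined its exact complexity, since the reduction for Theorem~\ref{thm:sigma} has $t<n$.

\smallskip\noindent\textbf{Parameterized complexity:}
The degree of the polynomial in Theorem~\ref{thm:poly} depends on $t$ and $\amax$. Is the problem fixed-parameter tractable for $t+\amax$?

\appendix
\section{Missing Proofs}

\subsection{Proofs of Lemmas \ref{lem:step} and~\ref{lem:truth}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Given $k$ and $x$, let each $i\in C$ declare $x_i$ at $k$ and zero elsewhere. Since $W>\theta(C)$, slot $k$ becomes the unique winner, and team $i$ receives $x_i/W>p_i$.

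Conversely, consider the profile after an improvement step. Let $k$ be one of its winners, let $W$ be the total of $k$, and let $x$ be the declarations of $C$ at~$k$. The share $x_i/W$ is at least the new pay-off of $i$, so it exceeds $p_i$. All new pay-offs in $C$ are positive, so every member declares at least $1$ at every winner. The residual of $C$ is thus less than $W$ at each winner. At any other slot, even the total is less than~$W$. Hence $\theta(C)<W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truth}]
(a) Suppose that $x$ is a step of $C$ to $k$. Choose $i\in C$ minimizing $\gamma=x_i/a_i^k$. Since $\gamma\le1$, we have $W\ge\gamma s_k$. So $x_i/W\le a_i^k/s_k=p_i$, a contradiction.

(b) Suppose that team $i$ is not truthful at such a winner~$k$. We may assume $p_i<1$. Indeed, if $p_i=1$, then another team available at $k$ declares zero there and has pay-off zero, and we take that team instead. Put $x_i=a_i^k$. Then $W>s_k\ge\theta(\{i\})$. The share $x_i/W$ equals $1$ if $\res_k(\{i\})=0$, and otherwise it exceeds $b_i^k/s_k\ge p_i$. So $i$ has a step, a contradiction.
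\end{proof}

\subsection{Proof of Theorem~\ref{thm:step} (correctness)}\label{app:step}

\begin{proof}
The numbers $q_v$ satisfy
\begin{equation}\label{eq:q}
Q<q_v\le Q\Bigl(1+\frac1{2\nu}\Bigr).
\end{equation}
They are pairwise coprime. Indeed, a prime dividing $q_u$ and $q_v$ with $u\ne v$ divides $(u-v)\,\nu!$ and hence divides $\nu!$, whereas $q_v\equiv1\pmod{\nu!}$.

By Lemma~\ref{lem:truth}(a), only steps to slot~2 are possible. For an integer vector $x$ with sum $W>0$, put $\varepsilon_H=x_H-\lambda_HW$. Then $x_0=(1-\Lambda)W-\sum_H\varepsilon_H$, so the conditions $x_i/W>p_i$ read
\begin{equation}\label{eq:eps}
\varepsilon_H>0\ \text{ for edges},\quad
\varepsilon_H>-\frac WS\ \text{ for singletons},\quad
\sum_{H\in\mathcal H}\varepsilon_H<\delta W.
\end{equation}
Let $\xi_v\in\{0,\dots,q_v-1\}$ be the residue of $-W$ modulo $q_v$. Note that $\delta U=\nu(k+\frac12)/Q$ and $k+\frac12<\nu$.

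\myparagraph{From a cover to a step}
Let $X$ be a vertex cover with $|X|\le k$. By the Chinese remainder theorem, there is an integer $W$ with $U-P\le W<U$ such that $\xi_v=1$ for $v\in X$ and $\xi_v=0$ otherwise. Put
\[
x_H=\sum_{v\in H}\frac{W+\xi_v}{q_v},\qquad x_0=W-\sum_Hx_H.
\]
Each $x_H$ is an integer between $1$ and $U$, and $\varepsilon_H=\sum_{v\in H}\xi_v/q_v$. This is nonnegative for singletons and positive for edges. Moreover,
\[
\sum_H\varepsilon_H=\nu\sum_v\frac{\xi_v}{q_v}\le\frac{\nu k}{Q}
<\Bigl(1-\frac1{2\nu}\Bigr)\frac{\nu(k+\frac12)}{Q}=\delta(U-P)\le\delta W.
\]
So \eqref{eq:eps} holds. We also have $0<p_0W<x_0\le(1-\Lambda)W<(1-\Lambda)U$, so team~$0$ can declare~$x_0$. Finally, $W\ge3P>3\nu^2$, so $W$ exceeds the barrier. Hence $x$ is a step.

\myparagraph{From a step to a cover}
Let $x$ be a step. Since $\delta U<1$,
\[
p_0W<x_0\le(1-\Lambda)U-1<p_0U,
\]
and so $W<U$. For a singleton $H=\{v\}$, the number $\varepsilon_H$ is an integer multiple of $1/q_v$, and $\varepsilon_H>-W/S>-1/(2Q)>-1/q_v$. Thus all $\varepsilon_H$ are nonnegative. By~\eqref{eq:eps}, their sum is less than $\delta U<1/2$.

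By definition, $\varepsilon_H-\sum_{v\in H}\xi_v/q_v$ is an integer. For singletons this gives $\xi_v/q_v=\varepsilon_{\{v\}}<1/2$. For an edge $H=\{u,v\}$, both $\varepsilon_H$ and $\xi_u/q_u+\xi_v/q_v$ therefore lie in $[0,1)$, so they are equal. Since $\varepsilon_H>0$ for every edge, $X=\{v:\xi_v\ge1\}$ is a vertex cover. By~\eqref{eq:q},
\[
\frac{\nu|X|}{Q(1+\frac1{2\nu})}\le\nu\sum_v\frac{\xi_v}{q_v}=\sum_H\varepsilon_H<\frac{\nu(k+\frac12)}{Q}.
\]
Hence $|X|<(k+\frac12)(1+\frac1{2\nu})<k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np} (correctness)}\label{app:np}

\begin{proof}
\textbf{From a packing to an $n$-strong equilibrium.}
Make $\alpha$ truthful. At $\beta_\ell$, team $f$ is truthful, the items packed into bin $\ell$ declare zero, and the other items declare $\Omega-K$ in total. This is possible because their weights sum to at least $\Omega-K$. All other slots are empty. Each $\beta_\ell$ has total $4Z-1$, so $\alpha$ is the unique winner, and by Lemma~\ref{lem:truth}(a) there is no step to it. Suppose that a coalition $C$ has a step to another slot. All members of $C$ are available at that slot, and each possibility contradicts Lemma~\ref{lem:step}.
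\begin{itemize}
\item \emph{A step to $\tau_i$.} Here $C\subseteq\{g,i\}$. The slot of the bin containing $i$ gives $\theta(C)\ge4Z-1\ge W$.
\item \emph{A step to $\sigma_j$.} Here $C\subseteq\{g,d_j\}$. If $C=\{g\}$, then $W\le4Z=\theta(C)$. Otherwise $d_j\in C$. The bin slots give $\theta(C)\ge4Z-1$, so $W\ge4Z$. The share of $d_j$ is then at most $1/4$, its current pay-off.
\item \emph{A step to $\beta_\ell$.} If $C=\{f\}$, then $W\le4Z-1<\theta(C)$. Otherwise $C$ contains an item~$i$. Since $d_1,d_2\notin C$, slot $\alpha$ gives $W>\theta(C)\ge2Z$. The share of $i$ is then less than $w_i/(2Z)\le2\Omega/(4Z)=p_i$.
\end{itemize}

\myparagraph{From a $2$-strong equilibrium to a packing}
Let $B$ be a $2$-strong Nash equilibrium. At least two teams are available at every slot, so all winners are truthful by Lemma~\ref{lem:truth}(b).

Suppose that a slot other than $\alpha$ wins. Then $p_g\le4/5$. Also, some $d_j$ is not available at this slot and so has pay-off zero. Let $g$ declare $4Z$ and $d_j$ declare $Z-1$ at $\sigma_j$. Then
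\[
W=5Z-1>4Z-1+K\ge\theta(\{g,d_j\}).
\]
Team $g$ receives more than $4/5$ and $d_j$ receives a positive share, a contradiction. Hence $\alpha$ is the unique winner, and all other totals are at most $4Z-1$.

Fix an item $i$. We have $p_g=0$ and $p_i\le1/2$. Truthful declarations at $\tau_i$ would give both $g$ and $i$ a larger share, with $W=4Z-1$. Since this is not a step, $\{g,i\}$ has residual at least $4Z-1$ at some slot. Its residual is $4Z-2\Omega$ at $\alpha$, at most $Z$ at each $\sigma_j$, and at most $4Z-2$ at each $\tau_{i'}$. So the slot is some $\beta_\ell$. This slot has total exactly $4Z-1$, and $i$ declares zero there. Put item $i$ into bin~$\ell$.

If bin $\ell$ receives an item, then the total of $\beta_\ell$ falls short of its true column sum by exactly~$K$. The items that declare zero there thus weigh at most $K$ together. So we have a packing.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

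\begin{proof}
Assume $A\ne0$ and put $q=2t\amax$. If some column of $A$ has sum at least $q$, make that slot truthful and leave all others empty. A coalition of size at most $t$ then has barrier at least $t\amax$, and it can declare at most $t\amax$ at an empty slot. By Lemmas \ref{lem:step} and~\ref{lem:truth}(a), this profile is a $t$-strong Nash equilibrium.

Now let all column sums be less than $q$. Each slot then has fewer than $q$ available teams and at most $2^q$ possible declared columns.

\myparagraph{Algorithm}
A \emph{core} consists of a set $R$ of at most $q+\sum_{h=0}^tq^h$ slots and a nonzero profile $B^\circ$ that is zero outside~$R$. There are polynomially many cores. Let $s^\circ$, $p_i^\circ$, and $\theta^\circ$ be the maximum total, the pay-offs, and the barriers of $B^\circ$. Call a declared column $b$ for slot $k$ \emph{admissible} if the following two conditions hold.
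\begin{enumerate}
\item[(i)] Either its total is less than $s^\circ$, or its total equals $s^\circ$ and $b_i/s^\circ\ge p_i^\circ$ for all teams~$i$.
\item[(ii)] There are no coalition $C$ with $|C|\le t$ and integers $1\le x_i\le a_i^k$ for $i\in C$ such that $W=\sum_{i\notin C}b_i+\sum_{i\in C}x_i$ satisfies $W>\theta^\circ(C)$ and $x_i/W>p_i^\circ$ for all $i\in C$.
\end{enumerate}
Both conditions can be tested by enumeration in polynomial time. The algorithm looks for a core whose columns in $R$ are admissible and for which every slot outside $R$ has an admissible column. If there is one, it completes $B^\circ$ by these columns and outputs the result. Otherwise it reports that no equilibrium exists.

\myparagraph{The output is an equilibrium}
By~(i), the completed profile has the pay-offs $p_i^\circ$. It is entrywise at least $B^\circ$, so its barriers are at least $\theta^\circ$. By~(ii), no coalition of size at most $t$ has a step.

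\myparagraph{An equilibrium yields a suitable core}
Let $B$ be a $t$-strong Nash equilibrium. It is nonzero, since otherwise any available team could obtain pay-off~$1$. We select $R$ by the standard search-tree construction of representative families (cf.~\cite{Mon}).

For each set $D$ of at most $t$ teams, fix a slot $j(D)$ with $\res_{j(D)}(D)=\theta(D)$. Build a tree with root $\emptyset$ in which a node $D$ with $|D|<t$ has a child $D\cup\{i\}$ for each $i\notin D$ with $b_i^{j(D)}>0$. The tree has at most $\sum_{h=0}^tq^h$ nodes. Put $j(D)$ into $R$ for every node~$D$. The slot $j(\emptyset)$ is a winner, and fewer than $q$ teams declare a positive number there. For each of them, add to $R$ a winner at which its pay-off is attained. Let $B^\circ$ agree with $B$ on $R$ and be zero elsewhere. Then $B^\circ$ has the same maximum total and the same pay-offs as~$B$.

Let $|C|\le t$, and let $D$ be a largest node contained in~$C$. By maximality, all teams of $C\setminus D$ declare zero at $j(D)$. Hence
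\[
\theta^\circ(C)\ge\res_{j(D)}(C)=\res_{j(D)}(D)=\theta(D)\ge\theta(C)\ge\theta^\circ(C).
\]
So the barriers of coalitions of size at most $t$ agree as well. By Lemma~\ref{lem:step}, all columns of $B$ are admissible for this core, and the algorithm succeeds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sigma} (correctness)}\label{app:sigma}

\begin{proof}
In any step, every member of the coalition declares $1$ and receives $1/W$.

\myparagraph{Some assignment to $X$ has no satisfying extension}
Fix such an assignment. Let $\alpha$ be the small slot of $\{x^*,\bar x^*\}$. Make $\alpha$ truthful and leave both large slots empty. At each other small slot, all available teams declare $1$, with exactly one exception:
\begin{itemize}
\item for $\{x,\bar x\}$, the exception is the false literal;
\item for the two copies of $\{z,z'\}$, it is $z$ in one copy and $z'$ in the other;
\item for all remaining sets, it is $z$.
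\end{itemize}
These slots have total $t-1$, so $\alpha$ is the unique winner and its teams have pay-off $1/t$. Suppose that a coalition $C$ with $|C|\le t$ has a step.

By Lemma~\ref{lem:truth}(a), the step is not to $\alpha$. It is not to another small slot either, because then $C$ would contain no team of $\alpha$, giving $\theta(C)=t\ge W$. So it is a step to a large slot, with $C\subseteq U\cup\{o\}$ and $W=|C|\le t$. Since $\theta(C)<W$, the coalition contains a team of $\alpha$. This team improves, so $|C|\le t-1$. All residuals of $C$ are therefore at most $t-2$.

It follows that $C$ contains $x^*$ and $\bar x^*$, and that for each other small slot it contains a team that declares $1$ there. Thus $C$ also contains $z$, $z'$, the true literal of each $x\in X\setminus\{x^*\}$, and a literal of each $y\in Y$. These are already $N+3=t-1$ teams, so $C$ contains no others. In particular, $C$ contains exactly one literal of every variable other than $x^*$. It also contains a literal of every clause. As $x^*$ occurs in no clause, $C$ defines a satisfying extension, a contradiction. So the profile is a $t$-strong Nash equilibrium.

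\myparagraph{Every assignment to $X$ has a satisfying extension}
We first note a consequence of this assumption:
\begin{itemize}
\item[$(*)$] For every choice of one element $e_F\in F$ from each $F\in\mathcal F$, there is a set $H\subseteq U$ of size $t-2$ that meets every $F\setminus\{e_F\}$.
\end{itemize}
To see this, make the unchosen literal of each $x\in X$ true and take a satisfying extension. Let $H$ consist of $z$, $z'$, and the $N$ true literals. It contains the unchosen element of each set $\{x,\bar x\}$ with $x\in X$, and at least two elements of every other set in~$\mathcal F$.

Suppose now that $B$ is a $t$-strong Nash equilibrium. By Lemma~\ref{lem:truth}(b), its winners are truthful. The column sums $t$, $|U|$, and $|U|+1$ are distinct, so one of the following cases applies. In each of them we find a step, using~\eqref{eq:size} for the size estimates.

\smallskip\noindent\emph{Case 1: $\beta^+$ is the unique winner.}
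By $(*)$, there is a set $C\subseteq U$ of size $t$ that meets every $F\in\mathcal F$. Its residual is at most $t-1$ at every small slot, and it is $|U|+1-t\le t-1$ at $\beta^+$. Declaring at $\beta$ gives $W=\res_\beta(C)+t\le|U|$. So $W>\theta(C)$, and each member receives more than its pay-off $1/(|U|+1)$.

\smallskip\noindent\emph{Case 2: $\beta$ is the unique winner.}
Let $D$ be the set of teams that declare $1$ at $\beta^+$, so $|D|\le|U|-1$. If $D=\emptyset$, then the coalition from Case~1 has barrier at most $t-1$, and it has a step to $\beta^+$ with $W=t<|U|$.

Otherwise fix $v\in D$. Extend $D$ to a set $D'\subseteq U\cup\{o\}$ of size $|U|-1$, and choose $C\subseteq D'\setminus\{v,o\}$ of size~$t$. Declaring at $\beta^+$ gives $W=|C\cup D|$, so $t+1\le W\le|U|-1$. The residuals of $C$ at the small slots and at $\beta$ are at most~$t$. So $W>\theta(C)$, and each member receives more than its pay-off $1/|U|$.

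\smallskip\noindent\emph{Case 3: all winners are small slots.}
The maximum total is $t$, and all pay-offs are at most $1/t$. Let $I$ be the set of teams in $U$ with positive pay-off. Then $I\subseteq F$ for each $F$ whose slot wins, so $|I|\le4$. If some team $v$ declares $1$ at a large slot, then any $t$ teams from $U\setminus(I\cup\{v\})$ have a step to this slot, since they reach $W\ge t+1$. So we may assume that both large slots are empty.

For each $F$ whose slot has total $t-1$, exactly one available team declares zero there. Choose $e_F$ so that all teams of $F\setminus\{e_F\}$ declare $1$ at this slot. If $I\ne\emptyset$, fix $v\in I$ and put $e_F=v$ for each $F$ whose slot wins. Choose all other $e_F$ arbitrarily, and take $H$ from~$(*)$. The residual of $H$ is at most $t-2$ at every losing slot and at most $t-1$ at every winner.

If $I=\emptyset$, extend $H$ to a set $C\subseteq U$ of size~$t$. Its members have pay-off zero and $\theta(C)\le t-1$, so $C$ has a step to~$\beta$.

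If $I\ne\emptyset$, extend $H\cup\{v\}$ to a set $C\subseteq U$ of size $t-1$. It contains two teams of each winner, so $\theta(C)\le t-2$. Declaring at $\beta$ gives each member $1/(t-1)>1/t$, so again $C$ has a step.

\smallskip
Hence no $t$-strong Nash equilibrium exists.
\end{proof}

\end{document}
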